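# How Much Can Convex Costs Help in Online Selection?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how small the competitive ratio of online selection with convex costs (OSCC) can be when the cost function itself is chosen as favorably as possible. Let $\rho$ be the ratio of the largest to the smallest item value, net of the first marginal cost. For linear costs, the optimal ratio tends to $1+\ln\rho$ as the capacity $k$ grows. We prove that no convex cost, no finite capacity and no randomized algorithm gives a ratio below $e^{1-1/\rho}$, and that deterministic threshold policies approach this value. For every $k$ and every $\alpha>1$, we also determine exactly the largest $\rho$ for which some convex cost admits a deterministic $\alpha$-competitive algorithm, and we construct that cost. As $k$ grows, this largest $\rho$ stays bounded if $\alpha<e$, is asymptotic to $2\ln k$ if $\alpha=e$, and is polynomial in $k$ if $\alpha>e$. The same three regimes hold for randomized algorithms.

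## 1. INTRODUCTION

We consider OSCC, introduced by Tan, Yu and Boutaba [1]. Items with values $v_1,v_2,\dots$ arrive one by one, and their number is not known in advance. Each item must be accepted or discarded on arrival, and at most $k<\infty$ may be accepted. Accepting a set $\mathcal S$ yields the surplus $v(\mathcal S)-f(|\mathcal S|)$, where $f$ is convex and $f(0)=0$.

For a given $f$, the best deterministic ratio $\alpha^*$ is the root of a system of equations [1]. This root depends strongly on $f$. In the experiments of [1], values lie in $[25,200]$, and a quadratic cost brings $\alpha^*$ down to about $2.5$. Without costs, no capacity gives less than $1+\ln 8\approx3.08$. How far can such an improvement go, and which cost achieves it?

The closest earlier results take the cost as given:

- *Bounded values* [1, 2, 3]. Tan et al. [2] give a randomized lower bound to which $\alpha^*$ converges in a large-capacity limit. They also show that convexity improves the guarantee when all marginal costs lie below the smallest value. Nekouyan Jazi et al. [3] sharpen the randomized lower bound for finite $k$. For general $f$, these bounds are defined implicitly.
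- *Unbounded values* [4, 5, 6]. Following Blum et al. [4], Huang and Kim [5] characterize the optimal fractional ratio by a differential equation. For $f(x)=x^{1+q}$ with $q\ge1$, it equals $(1+q)^{1+1/q}$. Sang, Sun and Tan [6] extend this to costs satisfying an elasticity condition. These constants exceed $e$.

We optimize over all convex costs. To our knowledge, the resulting bounds are new. Our ascending instance and our analysis of a fixed threshold (Lemmas 3 and 4) are adapted from [2, 4, 5]. The new ingredient is a sequence of weights under which the unknown cost drops out of the competitive constraints.

**(Competitive Ratio)** An algorithm is $\alpha$-competitive if $\mathsf{OPT}(\mathcal I)\le\alpha\,\mathbb E[\mathsf{ALG}(\mathcal I)]$ for every fixed instance $\mathcal I$. No additive term is allowed.

**(Assumptions)** Write $c_j=f(j)-f(j-1)$.

**Assumption 1.** *All values lie in a known interval $[v_{\min},v_{\max}]$, where $c_1<v_{\min}<v_{\max}$.*

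**Assumption 2.** *The cost is known, and $0\le c_1\le\dots\le c_k$.*

**(Notations)** Define the fluctuation ratio
$$\rho\triangleq\frac{v_{\max}-c_1}{v_{\min}-c_1}\ \ge\ \frac{v_{\max}}{v_{\min}}.$$
Subtracting $c_1$ from all values and marginal costs preserves the surplus. After rescaling, we may therefore take $c_1=0$ and values in $[1,\rho]$, and we do so throughout. We interpolate $f$ linearly between integers. Its conjugate is $f^*(v)=\sum_{j=1}^k(v-c_j)^+$.

After $m<k$ acceptances, the threshold policy $\mathsf{TP}_\lambda$ of [1] accepts an item if and only if its value is at least $\lambda_m$. Put
$$A_m\triangleq\sum_{j=1}^m(\lambda_{j-1}-c_j).$$

Let $R_k(\alpha)$ be the supremum of those $\rho$ for which *some* convex cost of capacity $k$ admits a deterministic $\alpha$-competitive algorithm. Define $R_k^{\rm rand}(\alpha)\ge R_k(\alpha)$ in the same way for randomized algorithms.

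## 2. MAIN RESULTS

### 2.1 The Most Favorable Cost

Fix $\alpha>1$ and $k$. For $m=k,k-1,\dots,1$, define the weights
$$s_m\triangleq\max_{N\in\{m,\dots,k\}}\frac{1+\alpha\sum_{j=m+1}^N s_j}{N}.\tag{1}$$
In particular, $s_k=1/k$. Let $N_m$ be the number of indices $j\in[k]$ with $\alpha s_j\ge s_m$.

**Algorithm 1: Joint design of cost and threshold**

```
Inputs: α and k.
Choose n in [k] maximizing n·s_n.
Set λ_0 = ··· = λ_{n−1} = 1, and c_j = 0 for j ≤ N_n.
for m = n, ..., k do
    λ_m = (α·A_m + f(N_m)) / N_m
    if m < k, set c_j = λ_m for N_m < j ≤ N_{m+1}
end for
```

**Theorem 1.** *For every $k\ge1$ and $\alpha>1$,*
$$R_k(\alpha)=\alpha\max_{m\in[k]}m\,s_m .$$
*The supremum is attained by the cost and the policy $\mathsf{TP}_\lambda$ of Algorithm 1.*

**(Example: $k=\alpha=4$)** Eq. (1) gives $s=(\frac52,1,\frac12,\frac14)$, so $R_4(4)=10$. The marginal costs are $(0,0,2,2)$ and the threshold is $\lambda=(1,2,4,6,10)$. By Eq. (9) of [1], a linear cost reaches only $\rho=8$.

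### 2.2 A Universal Lower Bound and a Transition at $e$

The map $q\mapsto(1+q)^{1+1/q}$, given the value $e$ at $q=0$, is an increasing bijection from $(-1,\infty)$ onto $(1,\infty)$.

**Theorem 2.** *Fix $\alpha=(1+q)^{1+1/q}>1$ and let $k\to\infty$. Implied constants may depend on $\alpha$.*

- *If $\alpha<e$, so that $-1<q<0$, then $R_k^{\rm rand}(\alpha)\le 1/(1-\ln\alpha)$ for every $k$, and*
$$R_k(\alpha)=\frac1{1-\ln\alpha}-\Theta(k^{q}).$$
- *If $\alpha=e$, then $R_k(\alpha)$ and $R_k^{\rm rand}(\alpha)$ are both $(2+o(1))\ln k$.*
- *If $\alpha>e$, then $R_k(\alpha)$ and $R_k^{\rm rand}(\alpha)$ are both $\Theta(k^q)$.*

**Corollary 1.** *Fix $\rho>1$. The infimum of the competitive ratio over all finite capacities, convex costs and randomized algorithms is $e^{1-1/\rho}$. Deterministic threshold policies have the same infimum.*

For values in $[25,200]$, every convex cost thus has ratio at least $e^{7/8}>2.39$. The value of about $2.5$ reported in [1] is already close to this limit.

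The last bullet of Theorem 2 shows that the power-cost constant of [5] is extremal. If $k\to\infty$ and $\ln\rho/\ln k\to q>0$, the best ratio over all convex costs tends to $(1+q)^{1+1/q}$.

### 2.3 Costs Below the Smallest Value

The drop from $1+\ln\rho$ to a constant requires marginal costs above $v_{\min}$. In the regime $c_k\le v_{\min}$, where [2] shows that convexity helps, the ratio always exceeds $\ln\rho$.

**Theorem 3.** *For $\alpha>1$, let*
$$H(\alpha)=1+(\alpha-1)\,e^{\alpha}\alpha^{-\alpha/(\alpha-1)}.$$
*If $c_k\le v_{\min}$ and a randomized algorithm is $\alpha$-competitive, then $\rho\le H(\alpha)<e^\alpha$. Conversely, if $\rho<H(\alpha)$ and $k$ is large enough, some cost with all $c_j\in\{c_1,v_{\min}\}$ admits an $\alpha$-competitive threshold policy.*

## 3. PROOFS

### 3.1 Eliminating the Cost

Put $s_{k+1}=0$ and $G(t)=\sum_{j=1}^k\min\{t,\alpha s_j\}$.

**Lemma 1.** *We have $s_1>\dots>s_k>0$ and $s_m\ge1/m$. Moreover, $G(s_m)-G(s_{m+1})$ equals $\alpha s_{m+1}$ for $m<k$, and equals $1$ for $m=k$.*

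*Proof.* Taking $N=m$ in Eq. (1) gives $s_m\ge1/m$. If $N$ attains the maximum for $s_{m+1}$, then $s_m\ge s_{m+1}+\alpha s_{m+1}/N>s_{m+1}$. By this monotonicity, Eq. (1) can be rewritten as
$$ms_m=1+\max_N\sum_{j=m+1}^N(\alpha s_j-s_m)=1+\sum_{j>m}(\alpha s_j-s_m)^+.$$
Hence
$$G(s_m)=ms_m+\sum_{j>m}\min\{s_m,\alpha s_j\}=1+\alpha\sum_{j>m}s_j.$$
Taking differences, with $G(0)=0$, proves the claim. ∎

It follows that $m\le N_m\le N_{m+1}$, and that $\alpha s_j\ge s_m$ exactly when $j\le N_m$. In particular, Algorithm 1 is well defined.

**Lemma 2.** *Let $n\in[k]$ and $\lambda_0=\dots=\lambda_{n-1}=1$. If $f^*(\lambda_m)\le\alpha A_m+\eta$ for all $n\le m\le k$, then $\lambda_k\le(\alpha n+\eta)s_n$.*

*Proof.* Define
$$\mu_m=s_m-s_{m+1},\qquad w_{mj}=\min\{s_m,\alpha s_j\}-\min\{s_{m+1},\alpha s_j\},$$
so that $0\le w_{mj}\le\mu_m$. Summing over $j$ by Lemma 1, and telescoping over $m$, gives
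$$\sum_{m=n}^k\sum_{j=1}^k w_{mj}(\lambda_m-c_j)=\lambda_k+\alpha\sum_{m=n}^{k-1}s_{m+1}\lambda_m-\sum_{j=1}^k\min\{s_n,\alpha s_j\}c_j.$$
Exchanging the order of summation also gives
$$\alpha\sum_{m=n}^k\mu_mA_m=\alpha ns_n+\alpha\sum_{m=n}^{k-1}s_{m+1}\lambda_m-\alpha\sum_{j=1}^k s_{\max\{j,n\}}c_j.$$
Subtracting, we obtain the identity
$$\lambda_k-\alpha ns_n+\sum_{j=1}^k\beta_jc_j=\sum_{m=n}^k\Big[\sum_{j=1}^k w_{mj}(\lambda_m-c_j)-\alpha\mu_mA_m\Big].\tag{2}$$
Here $\beta_j=\alpha s_{\max\{j,n\}}-\min\{s_n,\alpha s_j\}$ is nonnegative, and it vanishes for $j>N_n$. The $m$-th bracket is at most $\mu_m(f^*(\lambda_m)-\alpha A_m)\le\mu_m\eta$. Since $c_j\ge0$ and $\sum_{m\ge n}\mu_m=s_n$, the lemma follows. ∎

### 3.2 Algorithms and Thresholds

**Lemma 3.** *Let $n\in[k]$ and suppose that $1=\lambda_0=\dots=\lambda_{n-1}\le\lambda_n\le\dots\le\lambda_k$ and $c_n=0$. If $f^*(\lambda_m)\le\alpha A_m$ for all $n\le m\le k$, then $\mathsf{TP}_\lambda$ is $\alpha$-competitive for every $\rho\le\lambda_k$.*

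*Proof.* Suppose the policy accepts $m$ items, with values $v_{(1)},\dots,v_{(m)}$ in order of arrival. If $m<n$, it has accepted every item at no cost and is optimal.

Otherwise, put $U=\sum_j(v_{(j)}-\lambda_{j-1})\ge0$, so that $\mathsf{ALG}=A_m+U$. Every discarded item has value at most $\lambda_m$. Therefore
$$\mathsf{OPT}\le f^*(\lambda_m)+\sum_t(v_t-\lambda_m)^+\le\alpha A_m+U\le\alpha\,\mathsf{ALG}.\qquad∎$$

When bounding $\rho$ from above, we may assume $c_k\le\rho$. Indeed, replacing each $c_j$ by $\min\{c_j,\rho\}$ preserves $\mathsf{OPT}$ and cannot lower the surplus of any sequence of decisions.

**Lemma 4.** *Suppose that $c_k\le\rho$ and that an $\alpha$-competitive algorithm exists. For every $\varepsilon>0$, there are $y\in[1/\alpha,k]$ and a nondecreasing function $\lambda:[0,k]\to[1,\rho]$ with $\lambda=1$ on $[0,y)$ and $\lambda(k)=\rho$, such that*
$$f^*(\lambda(x))\le\alpha A(x)+k\varepsilon\quad(y\le x\le k),\qquad\text{where } A(x)=\int_0^x\lambda-f(x).$$
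*If the algorithm is deterministic, then $y$ is an integer and $\lambda$ is constant on each interval $[m,m+1)$.*

*Proof.* Take a grid $1=\nu_0<\dots<\nu_r=\rho$ of mesh at most $\varepsilon$. In stage $i$, present $k$ items of value $\nu_i$. Let $y_i$ be the expected number of acceptances by the end of stage $i$, with $y_{-1}=0$. Put $y=y_0$. Set $\lambda=\nu_i$ on $[y_{i-1},y_i)$ and $\lambda=\rho$ on $[y_r,k]$.

If the input ends after stage $i$, then $\mathsf{OPT}=f^*(\nu_i)$, while Jensen's inequality gives $\mathbb E[\mathsf{ALG}]\le A(y_i)$. Thus $f^*(\nu_i)\le\alpha A(y_i)$. In particular, $1\le f^*(1)\le\alpha y$.

For $i\ge1$, the function $A$ is concave on $[y_{i-1},y_i]$. Throughout that interval we therefore have $\alpha A\ge f^*(\nu_{i-1})\ge f^*(\nu_i)-k\varepsilon$. On $[y_r,k]$, the function $A$ is nondecreasing because $c_k\le\rho$, so $\alpha A\ge f^*(\rho)$ there. Finally, all $y_i$ are integers if the algorithm is deterministic. ∎

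**Lemma 5.** *Let $F$ be nondecreasing on $[1,\infty)$. Suppose that for every capacity $K$, the weights in Eq. (1) satisfy $\alpha ms_m\le F(K/m)$ for all $m\in[K]$. Then $R_k^{\rm rand}(\alpha)\le F(\alpha k)$.*

*Proof.* Take $y$ and $\lambda$ from Lemma 4, and let $D$ be a positive integer. Repeat each marginal cost $D$ times. The resulting cost has capacity $K=Dk$ and conjugate $Df^*$.

Put $\lambda_m=\lambda(m/D)$ and $n=\lceil Dy\rceil$. Since $\lambda$ is monotone, the sums $A_m$ for the repeated cost satisfy $A_m\ge DA(m/D)-\rho$. Hence Lemma 2 applies with $\eta=\alpha\rho+Dk\varepsilon$. Using $\alpha n\ge D$ and $K/n\le\alpha k$, we get
$$\rho\le\alpha ns_n\Big(1+\frac{\eta}{\alpha n}\Big)\le F(\alpha k)\Big(1+\frac{\alpha\rho}{D}+k\varepsilon\Big).$$
Now let $D\to\infty$ and then $\varepsilon\to0$. ∎

### 3.3 Proof of Theorem 1

**(Impossibility)** Apply Lemma 4 to a deterministic algorithm, and then Lemma 2 with $n=y$ and $\lambda_m=\lambda(m)$. This gives $\rho\le\alpha\max_m ms_m+k\varepsilon s_1$. Let $\varepsilon\to0$.

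**(Construction)** Consider the output of Algorithm 1. We first show that $N_n\le\alpha n$. This is clear if $n=k$. If $n<k$, then Lemma 1 and the inequality $ns_n\ge(n+1)s_{n+1}$ give
$$\alpha s_{n+1}=G(s_n)-G(s_{n+1})\ge N_n(s_n-s_{n+1})\ge N_ns_{n+1}/n.$$
Therefore $\lambda_n=\alpha n/N_n\ge1$.

For $n\le m<k$, the costs with indices in $(N_m,N_{m+1}]$ equal $\lambda_m$. Thus $N_{m+1}\lambda_m-f(N_{m+1})=\alpha A_m$. Subtracting this from the equation defining $\lambda_{m+1}$ yields
$$N_{m+1}(\lambda_{m+1}-\lambda_m)=\alpha(\lambda_m-c_{m+1}).$$
By induction, every cost with index at most $N_{m+1}$ is at most $\lambda_m$. This includes $c_{m+1}$, so $\lambda_{m+1}\ge\lambda_m$.

The thresholds and the marginal costs are therefore nondecreasing. For $m\ge n$, we have $c_j\le\lambda_m$ when $j\le N_m$, and $c_j\ge\lambda_m$ when $j>N_m$. Consequently,
$$f^*(\lambda_m)=N_m\lambda_m-f(N_m)=\alpha A_m.$$
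By Lemma 3, $\mathsf{TP}_\lambda$ is $\alpha$-competitive for $\rho=\lambda_k$.

It remains to compute $\lambda_k$ from Eq. (2). There are three cases for a pair $(m,j)$:

- If $j\le N_m$, then $w_{mj}=\mu_m$. This covers all $j$ when $m=k$.
- If $N_m<j\le N_{m+1}$, then $c_j=\lambda_m$.
- If $j>N_{m+1}$, then $w_{mj}=0$.

Each bracket in Eq. (2) thus equals $\mu_m(f^*(\lambda_m)-\alpha A_m)=0$. Also, $\beta_jc_j=0$ for every $j$. Hence $\lambda_k=\alpha ns_n$. ∎

### 3.4 Proofs of Theorem 2 and Corollary 1

Backward induction in Eq. (1) gives two comparison rules.

**(U)** Let $u$ be positive and decreasing on $[1,k]$. Suppose that for all $m\in[k]$ and $1\le x\le k/m$,
$$xm\,u(m)-1-\alpha\int_m^{xm}u\ \ge\ 0.\tag{3}$$
Then $s_m\le u(m)$ for all $m$.

**(L)** Suppose that for each $m\in\{m_0,\dots,k\}$, either $\ell_m\le1/m$, or $N\ell_m\le1+\alpha\sum_{j=m+1}^N\ell_j$ for some $N\in\{m,\dots,k\}$. Then $s_m\ge\ell_m$ for all $m\ge m_0$.

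Below, all constants are independent of $k$ and $m$, and $h=\ln\alpha$.

**(Case $\alpha<e$)** Put
$$C=\frac1{\alpha(1-h)}>1,\qquad a=\frac{-q}{1+q}>0.$$
Then $\alpha^a=1+a$ and $a/(1+a)=-q$. The function $\Phi_0(x)=x-\alpha\ln x-1/C$ is strictly convex, with minimum $0$ at $x=\alpha$. Rule (U) with $u(t)=C/t$ therefore gives $ms_m\le C$. By Lemma 5, $R_k^{\rm rand}(\alpha)\le\alpha C=1/(1-h)$.

We sharpen $ms_m\le C$ in two ways. First, substitute $s_j\le C/j$ into Eq. (1), and let $\delta=(C-1)/(2\alpha C)$. If $N<(1+\delta)m$, then $m$ times the $N$-th candidate is at most $1+\alpha C\delta<C$. Otherwise, put $x=(N+\frac12)/(m+\frac12)$. Since $\sum_{j=m+1}^N1/j\le\ln x$ and $\Phi_0(x)\ge0$, the same quantity is at most
$$\frac{Cmx}{N}=C\Big(1-\frac{1-m/N}{2m+1}\Big).$$
Together, these bounds give
$$ms_m\le C-\Omega(1/m).\tag{4}$$

Second, take $u(t)=(C/t)(1-z-Mz^2)$, where $z=z(t)=\varepsilon(t/k)^a$. This function is positive and decreasing on $[1,k]$ when $\varepsilon+M\varepsilon^2<1$. With $z=z(m)$, the left side of Eq. (3) equals
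$$C\big[\Phi_0(x)+z\Phi_a(x)+Mz^2\Phi_{2a}(x)\big],\qquad\text{where }\ \Phi_b(x)=\alpha\frac{x^b-1}{b}-x.$$
We have $\Phi_a(\alpha)=0$ and $\Phi_{2a}(\alpha)=\alpha a/2>0$. So there are a neighborhood $J$ of $\alpha$ and constants $\gamma,\Lambda>0$ such that, on $J$,
$$\Phi_0\ge\gamma(x-\alpha)^2,\qquad|\Phi_a|\le\Lambda|x-\alpha|,\qquad\Phi_{2a}\ge\gamma.$$
Choosing $M=\Lambda^2/(4\gamma^2)$ makes the bracket nonnegative on $J$. For $x\ge1$ outside $J$, we have $\Phi_0\ge\gamma'x$ for some $\gamma'>0$, while $\Phi_a,\Phi_{2a}\ge-x$. A small constant $\varepsilon$ thus makes the bracket nonnegative there too. Rule (U) gives
$$ms_m\le C-\Omega\big((m/k)^a\big).\tag{5}$$
Since $\max\{1/m,(m/k)^a\}\ge k^q$, Eqs. (4) and (5) show that $R_k(\alpha)\le\alpha C-\Omega(k^q)$.

For the matching bound, now let $z(t)=(\alpha t/k)^a$ and $\varphi(t)=(C/t)(1-z(t))$. Set $\ell_m=\varphi(y)$, where $y=m+d$ and $d\ge1$ is an integer constant chosen below. If $\varphi(y)\le1/y$, the first alternative of (L) holds.

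Otherwise $z(y)<1$, so $N=\lceil\alpha y\rceil-d$ lies in $\{m,\dots,k\}$. On $[y,\alpha y+1]$, we have $|\varphi|=O(1/y)$ and $|\varphi'|=O(1/y^2)$, with constants independent of $d$. Moreover, $\int_y^{\alpha y}\varphi=C(h-z(y))$ and $1+\alpha Ch=\alpha C$. Hence
$$1+\alpha\sum_{j=m+1}^N\ell_j=\alpha y\varphi(y)+O(1/y),\qquad N\ell_m\le\alpha y\varphi(y)-\frac{d-1}{y}.$$
So (L) applies once $d$ is large enough. Taking $m=\lceil k^{-q}\rceil$ gives $R_k(\alpha)\ge\alpha m\ell_m=\alpha C-O(k^q)$.

**(Case $\alpha=e$)** Fix $\delta\in(0,1)$. Take $u(t)=w(t)/t$, where
$$w(t)=\frac2{\delta^2}+\frac{2\ln(k/t)}{e(1-\delta)^2}.$$
With $\xi=\ln x$, Eq. (3) becomes
$$w(m)(e^\xi-e\xi)+\frac{\xi^2}{(1-\delta)^2}\ge1.$$
Both terms on the left are nonnegative. The second is at least $1$ if $\xi\ge1-\delta$. Otherwise $e^\xi-e\xi\ge\delta^2/2$, and the first is at least $1$. By (U) and Lemma 5,
$$R_k^{\rm rand}(e)\le\frac{2e}{\delta^2}+\frac{2\ln(ek)}{(1-\delta)^2}.$$

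For the matching bound, now let $w(t)=\frac{2(1-\delta)}e\ln\frac k{4t}$. Set $\ell_m=w(m)/m$ and $m_0=\lceil\ln^2k\rceil$. If $m\ge k/4$, then $\ell_m\le0$. Otherwise take $N=\lceil em\rceil\le k$. Comparing the sum with an integral, with error $O(\ln k/m)=o(1)$, gives
$$1+e\sum_{j=m+1}^N\ell_j=e\,w(m)+\delta+o(1),\qquad N\ell_m=e\,w(m)+o(1).$$
Thus (L) applies for large $k$, and $R_k(e)\ge e\,w(m_0)=(2-2\delta-o(1))\ln k$. Let $\delta\to0$ in both bounds.

**(Case $\alpha>e$)** Put $p=1+q$ and $\kappa=p^{1/q}$, so that $\alpha=p\kappa=\kappa^p$. The function
$$\Psi(x)=x-\alpha(1-x^{-q})/q$$
is strictly convex, with minimum $0$ at $x=\kappa$. Take $u(t)=(B(k/t)^q-Q)/t$ with $B>Q>0$. The left side of Eq. (3) is
$$B(k/m)^q\Psi(x)+Q(\alpha\ln x-x)-1.$$
Since $\alpha\ln\kappa-\kappa=\kappa(h-1)>0$, we can choose $Q$ so that $Q(\alpha\ln x-x)\ge1$ on a neighborhood of $\kappa$. For $x\ge1$ outside that neighborhood, $\Psi(x)\ge\gamma x$ for some $\gamma>0$. Any $B\ge(Q+1)/\gamma$ then suffices there. Hence $ms_m\le B(k/m)^q$, and Lemma 5 gives $R_k^{\rm rand}(\alpha)=O(k^q)$.

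For the matching bound, let $d=\lceil\alpha\rceil$ and $\ell_m=(2\kappa)^{-p}k^q(m+d)^{-p}$. Put $y=m+d+1$ and $N=\lceil\kappa y\rceil-d-1\ge m$. If $N>k$, then $m+d\ge y/2>k/(2\kappa)$, so $\ell_m\le1/k$. Otherwise, Bernoulli's inequality gives $N\le\kappa y-\alpha\le\kappa y(1-1/y)^p$. Therefore
$$\alpha\sum_{j=m+1}^N(j+d)^{-p}\ge\alpha\int_y^{\kappa y}t^{-p}\,dt=\kappa y^{1-p}\ge N(m+d)^{-p}.$$
Thus (L) applies, and $R_k(\alpha)\ge\alpha\ell_1=\Omega(k^q)$. This proves Theorem 2. ∎

*Proof of Corollary 1.* If an algorithm is $\alpha$-competitive with $1<\alpha<e$, then $\rho\le1/(1-\ln\alpha)$. Equivalently, $\alpha\ge e^{1-1/\rho}$. Conversely, if $e^{1-1/\rho}<\alpha<e$, then $R_k(\alpha)>\rho$ for large $k$. Theorem 1 supplies the cost and the threshold policy. ∎

### 3.5 Proof of Theorem 3

**(Impossibility)** Write $h=\ln\alpha$. For $t\in(0,1]$, put $c(t)=c_{\lceil kt\rceil}\in[0,1]$, and let $\bar c=\int_0^1c$. Then $f^*(v)=k(v-\bar c)$ for $v\ge1$.

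Apply Lemma 4, and set $\theta=y/k$ and $W(t)=\bar c+\varepsilon+\alpha A(kt)/k$. On $[\theta,1]$ we have $\lambda(kt)\le W(t)$, so $W'\le\alpha(W-c)$ almost everywhere. Also, $W(\theta)\le\varepsilon+\alpha\theta+\int_\theta^1c$. Integrating the differential inequality and using $0\le c\le1$ gives
$$\rho\le W(1)\le e^{\alpha(1-\theta)}\Big[\varepsilon+\alpha\theta+\int_0^{1-\theta}(1-\alpha e^{-\alpha t})^+\,dt\Big].$$
The last integral is at most the oriented integral $\int_{h/\alpha}^{1-\theta}(1-\alpha e^{-\alpha t})\,dt$. Therefore
$$\rho\le\varepsilon e^\alpha+1+e^{\alpha(1-\theta)}\Big[(\alpha-1)\theta+1-\frac{1+h}\alpha\Big].$$
The right side is maximized at $\theta^*=h/(\alpha(\alpha-1))$, where it equals $\varepsilon e^\alpha+H(\alpha)$. Let $\varepsilon\to0$. Finally, $H(\alpha)\le1+(1-1/\alpha)e^\alpha<e^\alpha$.

**(Construction)** Let $n=\lceil\theta^*k\rceil$ and $b=\lfloor\alpha\theta^*k\rfloor$. For large $k$, we have $n\le b<k$. Set $c_j=0$ for $j\le b$ and $c_j=1$ for $j>b$. Put $\lambda_m=1$ for $m<n$, and define the remaining thresholds by $f^*(\lambda_m)=\alpha A_m$. Explicitly,
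$$\lambda_n=1+\frac{\alpha n-b}k\ge1,\qquad\lambda_{m+1}=\lambda_m+\frac\alpha k(\lambda_m-c_{m+1}).$$
These thresholds are nondecreasing. As $k\to\infty$,
$$\lambda_b=\lambda_n(1+\alpha/k)^{b-n}\to\alpha,\qquad\lambda_k=1+(\lambda_b-1)(1+\alpha/k)^{k-b}\to H(\alpha).$$
Lemma 3 completes the proof. ∎

## 4. CONCLUSIONS AND FUTURE WORK

We determined how far the choice of a convex cost can improve the guarantee of OSCC. For deterministic algorithms, the tradeoff between capacity, fluctuation ratio and competitive ratio is given exactly by Eq. (1) and Theorem 1. Its large-capacity limit, $e^{1-1/\rho}$, cannot be beaten by randomization.

Two questions remain open here. We have not determined $R_k^{\rm rand}(\alpha)$ exactly for finite $k$, or its rate of convergence when $\alpha<e$. We also do not know whether $R_k(\alpha)/k^q$ converges when $\alpha>e$.
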